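# Ranks as a sample without replacement, and the efficiency of the AIC formula for copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula models are usually fitted by pseudo likelihood and compared by the AIC formula, although the bias correction behind that formula diverges for most popular copulas. We justify the formula without this correction. Assume that the true log-density has a Hessian bounded below on the logit or probit scale, as holds for the Gaussian, Student, Gumbel, Frank and positively dependent Clayton copulas. We prove that $n$ pseudo observations are within Kullback–Leibler divergence $O(\log^2 n)$ of a sample drawn from the copula without replacement in each coordinate. They also obey the Chernoff bounds of an independent sample, at an additive cost of the same order and with no smoothness required of the scores. This yields an oracle inequality for arbitrary candidate densities. We then show that the uncorrected AIC formula is asymptotically efficient for Kullback–Leibler loss. The efficiency result concerns a fixed dimension and polynomially many models satisfying growth and local linearity conditions, and requires the best attainable risk to be of larger order than $(\log^5 n)/n$.

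*Key words and phrases.* AIC, asymptotic efficiency, copulas, model selection, multivariate ranks, permanents, pseudo likelihood.

## 1. Introduction and summary

There are two classical arguments for the AIC formula. The first is that it estimates the attained Kullback–Leibler divergence with little bias. The second, due to Shibata (1981), is that it is *efficient*: when the truth is not a model of small dimension, the loss of the selected model is asymptotically the smallest loss available among the candidates. The second argument concerns the decision actually made, and is the usual reason for preferring AIC to BIC. This paper establishes it for rank-based copula inference.

Let $X_1,\dots,X_n$ be independent $d$-dimensional observations with continuous margins $F_1^\circ,\dots,F_d^\circ$, copula $C^\circ$ and copula density $c^\circ$. The vectors $U_i$ with entries $U_{i,j}=F_j^\circ(X_{i,j})$ are unobserved. They are replaced by the pseudo observations $\hat U_i=R_i/(n+1)$, where $R_{i,j}$ is the rank of $X_{i,j}$ in the $j$th coordinate. A model $c_m(u,\theta)$ with $p_m$ parameters is fitted by maximizing $\sum_i\log c_m(\hat U_i,\theta)$ (Genest et al., 1995). With $\ell_{n,\max}(m)$ denoting the maximum, common practice is to choose the model with the largest value of

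$$\mathrm{AIC}^\star(m)=2\ell_{n,\max}(m)-2p_m. \tag{1}$$

Grønneberg & Hjort (2014) showed that the first argument does not support (1). Ranking adds terms to the bias expansion, and one of them is infinite for most copulas in use. They proposed an approximation to cross-validation instead, which Jordanger & Tjøstheim (2014) compared with (1) by simulation. Ko & Hjort (2019) treated parametric margins, and Chen & Fan (2005) gave tests for comparing a fixed set of models. These papers do not determine whether (1) is efficient.

That question requires simultaneous control of many models of growing dimension, at the scale $p_m/n$. The usual theory of multivariate rank statistics concerns the scale $n^{-1/2}$ and scores that are smooth or of controlled variation (Ruymgaart et al., 1972; Berghaus et al., 2017; Radulović et al., 2017). We instead approximate the joint law of all the ranks, using smoothness of the true copula only.

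Under the Hessian bound in Condition 1, there are three contributions.

1. Ranking is nearly the same as sampling from the copula without replacement. The Kullback–Leibler divergence between the two laws, for the entire sample, is $O(\log^2 n)$ (Theorem 1).
2. Exponential inequalities for independent observations carry over to pseudo observations, with the same exponents up to an additive $O(\log^2 n)$ (Theorem 2). This gives an oracle inequality for arbitrary candidates (Theorem 3).
3. Quadratic forms in many scores concentrate as they do with known margins (Theorem 4). For models satisfying Condition 2, formula (1) is therefore efficient (Theorem 5). Section 5 verifies the conditions in an example with unbounded, tail-dependent densities.

The averaging over orders in Lemma 3 is the device of Radhakrishnan (1997) for bounding permanents. Sequential schemes of our type are used to sample matchings (Alimohammadi et al., 2023). For the bivariate independence copula, the $L^q$ inequality in Theorem 2 is known with no additive cost: see Carlen et al. (2006) for $q=2$ and Bristiel & Caputo (2024) for the optimal $q$. Han & Niles-Weed (2024) use permanents to compare permutation mixtures with product measures. In the copula literature, Segers et al. (2017) start from the observation that suitably reordered uniforms resemble a sample from the copula, and Hoff et al. (2014) analyse the exact rank likelihood locally in Gaussian models. We know of no published counterpart of Theorems 1, 2 or 5 for general dependent copulas.

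We use the cells $I_s=((s-1)/n,s/n]$ and the *jittered* pseudo observations

$$Z_{i,j}=(R_{i,j}-\xi_{i,j})/n,$$

where the $\xi_{i,j}$ are independent uniform variables, independent of the data. With $[u]_j=\lceil nu_j\rceil/(n+1)$ we have $\hat U_i=[Z_i]$. A result for all functions of $Z_i$ thus includes the ordinary pseudo observations.

The norm of $L^q(C^\circ)$ is $\|\cdot\|_q$, with $\|\cdot\|=\|\cdot\|_2$. We write $u_{<j}=(u_1,\dots,u_{j-1})$, $h_n=\sum_{k\le n}1/k$ and

$$\mathbb S(f)=\sum_{i=1}^n\Big\{f(Z_i)-\int f\,\mathrm dC^\circ\Big\}.$$

The symbol $\lesssim$ hides constants that depend on neither $n$ nor the model. We repeatedly use the entropy inequality

$$\mathbb E_PY\le \mathrm{KL}(P,Q)+\log\mathbb E_Qe^Y. \tag{2}$$

The longer proofs are gathered in the appendix.

## 2. Ranks as a sample without replacement

### 2.1. The assumption on the true copula

**Condition 1.** *The density $c^\circ$ is positive and twice continuously differentiable on $(0,1)^d$. For $H$ equal to either the standard logistic or the standard normal distribution function, and for some $K\ge0$, the Hessian of*

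$$\zeta(x)=\log c^\circ(H(x_1),\dots,H(x_d))$$

*has all eigenvalues at least $-K$, at every $x\in\mathbb R^d$.*

The condition permits rapid growth near the corners of the cube.

**Proposition 1.** *Nonsingular Gaussian copulas satisfy Condition 1 with the normal $H$. It holds with the logistic $H$ for nonsingular Student copulas, Gumbel copulas, Clayton copulas with positive parameter, and all densities that are positive and twice continuously differentiable on the closed cube, such as the Frank and Plackett densities. It also holds for reflections, finite mixtures and simplified regular vines built from this second group.*

*Proof.* See Appendix A.1. □

Condition 1 enters only through the next two lemmas, proved in Appendix A.2. The first compares the pseudo likelihood of the true copula with the exact likelihood of the rank array $R$. Put

$$L(r)=(n!)^dP(R=r),\qquad D_n=\log L(R)-\sum_{i=1}^n\log c^\circ(Z_i).$$

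**Lemma 1.** *Under Condition 1, $\mathbb ED_n^+$ is at most a universal constant times $d(1+K)\log n$, for all $n\ge2$.*

**Lemma 2.** *Under Condition 1 there are numbers $a_1,\dots,a_n$, with*

$$\kappa:=\sum_{s=1}^na_s\le2+\sqrt{1+K}\,\log n,$$

*such that the conditional probability of $U_{1,j}\in I_s$, given any set of the other coordinates of $U_1$, is at most $a_s$.*

By these lemmas there is a universal constant $\gamma$ such that, for all $n\ge2$,

$$\mathbb ED_n^++d\kappa(h_n+1)\le\gamma_n:=\gamma\,d(1+K)\log^2n. \tag{3}$$

### 2.2. The comparison

Let $\mathcal L_n$ be the set of $n\times d$ arrays in which every column has exactly one entry in each cell. Its volume is $v_n=(n!/n^n)^d$. The law $P_n$ of $Z=(Z_1,\dots,Z_n)$ has density $L(r)/v_n$ on $\mathcal L_n$, where $r$ is the rank array of the argument.

Let $\rho$ be a positive probability density on the cube, and let $\rho_j(\cdot\mid u_{<j})$ be its successive conditional distributions. *Sampling from $\rho$ without replacement* means the following. For $i=1,\dots,n$ and $j=1,\dots,d$, let $A_{i,j}$ be the union of the cells not occupied by $z_{1,j},\dots,z_{i-1,j}$. Draw $z_{i,j}$ from $\rho_j(\cdot\mid z_{i,<j})$, conditioned to fall in $A_{i,j}$.

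The resulting law $Q_n^\rho$ on $\mathcal L_n$ has density

$$\frac1{v_n}\prod_{i=1}^n\rho(z_i)\exp\Big(-\sum_{i,j}\omega_{i,j}^\rho\Big),\qquad
\omega_{i,j}^\rho=\log\frac{n\,\rho_j(A_{i,j}\mid z_{i,<j})}{n-i+1}. \tag{4}$$

Write $\pi_j^\rho(u)$ for the mass that $\rho_j(\cdot\mid u_{<j})$ gives to the cell containing $u_j$.

**Lemma 3.** *Let $\nu$ be a law on $\mathcal L_n$ with exchangeable rows. Then*

$$\mathbb E_\nu\omega_{i,j}^\rho\le\mathbb E_\nu\log\Big(1+\frac{n\pi_j^\rho(z_1)}{n-i+1}\Big).$$

*The sum of the right-hand side over $i$ is at most $n\,\mathbb E_\nu\min\{h_n\pi_j^\rho(z_1),2\}$.*

*Proof.* Put $k=n-i+1$, and condition on $z_i$ and on the unordered set of rows. The set $A_{i,j}$ contains the cell of $z_{i,j}$, and contains each other cell with probability $(k-1)/(n-1)\le k/n$. The conditional mean of $\rho_j(A_{i,j}\mid z_{i,<j})$ is therefore at most $\pi_j^\rho(z_i)+k/n$. Jensen's inequality and exchangeability give the first claim. For $0\le x\le1$, the sum $\sum_{k\le n}\log(1+nx/k)$ is at most $nh_nx$, and also at most $\log\binom{2n}{n}\le2n$. □

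Under any such $\nu$, the entry $z_{1,j}$ falls in each cell with probability $1/n$. Lemma 2 then gives

$$n\,\mathbb E_\nu\pi_j^{c^\circ}(z_1)\le\kappa. \tag{5}$$

**Theorem 1.** *Under Condition 1, for all $n\ge2$,*

$$\mathrm{KL}(P_n,Q_n^{c^\circ})\le\gamma_n.$$

*The same bound holds for the divergence of the law of $(\hat U_1,\dots,\hat U_n)$ from that of a rounded sample $([z_1],\dots,[z_n])$ drawn from $c^\circ$ without replacement.*

*Proof.* By (4), the log-likelihood ratio is $D_n+\sum_{i,j}\omega_{i,j}^{c^\circ}$. By Lemma 3 and (5), its mean is at most $\mathbb ED_n^++d\kappa h_n$. Rounding cannot increase the divergence. □

## 3. Exponential inequalities and an oracle inequality

For an independent sample, $\mathbb E\prod_ig(U_i)=\|g\|_1^n$ for every $g\ge0$. This identity is the source of all Chernoff bounds. The next theorem is its analogue for ranks. Note that $D_n$ does not depend on $g$, so its cost is paid once however many functions are considered.

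**Theorem 2.** *Assume Condition 1, and let $g\ge0$ be measurable.*

*(i) If $0<\sup g\le W\inf g<\infty$, then*

$$\mathbb E\Big[e^{-D_n}\prod_{i=1}^ng(Z_i)\Big]\le e^{W\gamma_n}\|g\|_1^n.$$

*(ii) For every such measurable $g$, bounded or not, and every $q>1$,*

$$\mathbb E\Big[e^{-D_n}\prod_{i=1}^ng(Z_i)\Big]\le e^{W_q\gamma_n}\|g\|_q^n,\qquad W_q=\exp\Big(1+\frac{2q}{q-1}\Big).$$

*Proof.* By approximation we may take $g$ bounded above and away from zero. The left-hand side equals

$$M=\frac1{v_n}\int_{\mathcal L_n}\prod_ic^\circ(z_i)g(z_i)\,\mathrm dz.$$

Let $\nu$ be the exchangeable law on $\mathcal L_n$ with density $\prod_ic^\circ(z_i)g(z_i)/(v_nM)$. Since $\mathrm{KL}(\nu,Q_n^\rho)\ge0$, formula (4) and Lemma 3 give

$$\log M\le n\,\mathbb E_\nu\log\frac{c^\circ g}{\rho}(z_1)+n\sum_{j=1}^d\mathbb E_\nu\min\{h_n\pi_j^\rho(z_1),2\}. \tag{6}$$

For (i), take $\rho=c^\circ g/\|g\|_1$. Then $\pi_j^\rho\le W\pi_j^{c^\circ}$, and (5) proves the claim.

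For (ii), take $\rho$ to be the density of $z_1$ under $\nu$. It is positive and at most a constant times $c^\circ$, so $\mathrm{KL}(\rho,c^\circ)$ is finite. The chain rule gives $\mathrm{KL}(\rho,c^\circ)=\sum_jJ_j$, where $J_j$ is the mean divergence between the $j$th conditional distributions. For probability vectors $(x_s)$ and $(y_s)$,

$$\sum_s\Big(x_s\log\frac{x_s}{y_s}-x_s+y_s\Big)\ge(\log W_q-1)\sum_{s:\,x_s>W_qy_s}x_s,$$

because every term on the left is nonnegative. Apply this to the conditional cell probabilities. Grouping into cells cannot increase the divergence, so

$$\nu\{\pi_j^\rho(z_1)>W_q\pi_j^{c^\circ}(z_1)\}\le\frac{J_j}{\log W_q-1}=\frac{q-1}{2q}J_j.$$

In (6), bound the minimum by $2$ on this event and by $W_qh_n\pi_j^{c^\circ}$ off it. Using (5), we obtain

$$\log M\le W_qd\kappa h_n+n\Big\{\int\rho\log g-\frac1q\mathrm{KL}(\rho,c^\circ)\Big\}.$$

By (2), the expression in braces is at most $\log\|g\|_q$. □

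**Corollary 1.** *Assume Condition 1. If $|f|\le B$, then for all $x,t>0$,*

$$P\big(|\mathbb S(f)|>2\|f\|\sqrt{nx}+2Bx,\ D_n\le t\big)\le2\exp(t+e^2\gamma_n-x).$$

*Moreover, $P(D_n>t)\le\gamma_n/t$.*

*Proof.* Take $g=e^{\pm\lambda f}$ in (i), with $\lambda=\min\{1/B,\sqrt{x/n}/\|f\|\}$. Use $e^y\le1+y+y^2$ for $|y|\le1$, and Markov's inequality. The last assertion follows from (3). □

For the oracle inequality we use the Rényi divergences

$$\mathrm{KL}_\alpha(c^\circ,f)=\frac1{\alpha-1}\log\int(c^\circ/f)^{\alpha-1}\,\mathrm dC^\circ.$$

For a density $f$, they tend to $\mathrm{KL}(c^\circ,f)$ as $\alpha\to1$, provided one with $\alpha>1$ is finite. The divergence $\mathrm{KL}_{1/2}$ dominates the squared Hellinger distance.

**Theorem 3.** *Assume Condition 1. Let $f_1,\dots,f_N$ be any positive densities, let $\sum_ke^{-\lambda_k}\le1$, and let $0<s<1$. If $\hat k$ maximizes $\sum_i\log f_k(Z_i)-2\lambda_k/s$, then*

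$$\mathbb E\,\mathrm{KL}_{1-s}(c^\circ,f_{\hat k})\le\min_k\Big\{\mathrm{KL}_{1+s}(c^\circ,f_k)+\frac{2\lambda_k}{sn}\Big\}+\frac{600\gamma_n}{sn}.$$

*If $\hat U_i$ is used in place of $Z_i$, the bound holds with each $f_k$ replaced by $f_k([\cdot])$.*

*Proof.* Given Theorem 2, we can follow Barron & Cover (1991) and Zhang (2006). Put $\ell_k=\sum_i\log(f_k/c^\circ)(Z_i)$. Fix $k$ with $\mathrm{KL}_{1+s}(c^\circ,f_k)<\infty$, and set

$$Y_1=\max_l\Big[\frac s2\{\ell_l+n\mathrm{KL}_{1-s}(c^\circ,f_l)\}-\lambda_l\Big],\qquad
Y_2=-\frac s2\{\ell_k+n\mathrm{KL}_{1+s}(c^\circ,f_k)\}.$$

Apply Theorem 2(ii) with $q=2$ to the functions $(f_l/c^\circ)^{\pm s/2}$. This gives $\mathbb Ee^{Y_a-D_n}\le\exp(e^5\gamma_n)$ for $a=1,2$. By Jensen's inequality and (3), $\mathbb EY_a\le150\gamma_n$. The definition of $\hat k$ implies

$$\frac{sn}2\mathrm{KL}_{1-s}(c^\circ,f_{\hat k})\le Y_1+Y_2+\lambda_k+\frac{sn}2\mathrm{KL}_{1+s}(c^\circ,f_k).$$

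Now take expectations. We did not use that the $f_k$ integrate to one, so the last claim follows as well. □

The candidates may be fitted by any method to a separate part of the data, since we can condition on that part. Theorem 3 thus covers hold-out validation, provided the validation sample is ranked on its own.

## 4. The AIC formula

### 4.1. Quadratic forms

The constant in the AIC penalty rests on the fact that fitting $p$ parameters raises the log-likelihood by about $p/2$. Theorem 2 bounds such gains from above, but efficiency also needs a lower bound.

No lower bound can hold for all scores, since the sum of a function of one coordinate over the $\hat U_i$ is constant. The next theorem shows that it suffices to exclude such components. Scores of nearly correct copula models do so automatically, because all copulas have the same margins.

**Theorem 4.** *Fix $d$ and $A$, and let $C^\circ$ satisfy Condition 1. For each $n$, let $\psi_m:(0,1)^d\to\mathbb R^{p_m}$ be at most $n^A$ functions. Suppose each has mean zero and covariance matrix at most the identity under $C^\circ$, and satisfies $\sup|\psi_m|^2\le n/p_m$. Suppose also that, uniformly in $m$,*

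$$\frac{p_m}{\log^2n}\to\infty,\qquad
\alpha_m:=\sum_{j=1}^d\mathbb E\big|\mathbb E\{\psi_m(U_1)\mid U_{1,j}\}\big|^2=o(p_m).$$

*Then*

$$\max_m\frac1{p_m}\Big|\frac1n|\mathbb S(\psi_m)|^2-\int|\psi_m|^2\,\mathrm dC^\circ\Big|\xrightarrow{\ P\ }0.$$

*Proof.* See Appendix A.3. □

No continuity of $\psi_m$ is assumed. The proof uses the martingale structure of sampling without replacement.

### 4.2. Efficiency

Let $d$ and $C^\circ$ be fixed. For each $n$, let $\mathcal M_n$ be a finite list of models. Model $m$ consists of copula densities $c_m(\cdot,\theta)$, with $\theta$ in a compact set $\Theta_m\subset\mathbb R^{p_m}$ and $p_m\ge1$. Define

$$b_m=\min_{\theta\in\Theta_m}\mathrm{KL}(c^\circ,c_m(\cdot,\theta)),\qquad r_m=nb_m+\tfrac12p_m.$$

Thus $r_m/n$ is the classical approximation to the risk of model $m$ when the margins are known. Put

$$g_{m,\theta}=\log\frac{c_m(\cdot,\theta)}{c^\circ},\qquad
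\mathcal G_m=\{g_{m,\theta}:\theta\in\Theta_m\},\qquad
w(u)=1+\sum_{j=1}^d|\operatorname{logit}u_j|.$$

**Condition 2.** *There are a constant $A$ and numbers $\varepsilon_n=o(\log^{-2}n)$ such that the following hold for all large $n$.*

*(a) The list has at most $n^A$ models, and $\Theta_m\subset[-n^A,n^A]^{p_m}$. Also $|g_{m,\theta}|\le Aw$ and $|g_{m,\theta}-g_{m,\theta'}|\le n^Aw\,|\theta-\theta'|_\infty$.*

*(b) We have $\min_mr_m/\log^5n\to\infty$.*

*(c) If $nb_m\le p_m\log^3n$, there is a $p_m$-dimensional affine subspace $\mathcal A_m$ of $L^2(C^\circ)$ with the following property. Every $g$ in either of the sets $\mathcal G_m$ and $\mathcal A_m$ with $n\|g\|^2\le p_m\log^6n$ satisfies $|g|\le\varepsilon_nw$, and lies within distance $\varepsilon_n\sqrt{p_m/n}$ of the other set.*

*(d) The densities are differentiable in $u$, and $u_j(1-u_j)|\partial\log c_m(u,\theta)/\partial u_j|\le\Lambda_mw(u)$, where $\max_m\Lambda_m(\log^2n)/r_m\to0$.*

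Parts (a)–(c) make no reference to ranks. Part (b) is Shibata's condition $\min_mr_m\to\infty$, strengthened by logarithms. Part (c) concerns only nearly correct models, and says that near the truth they are close to their tangent spaces. Part (d) is used only to pass from $Z_i$ to $\hat U_i$.

**Theorem 5.** *Assume Conditions 1 and 2. Let $\hat c_m$ be the maximum pseudo likelihood fit in model $m$, and put $\ell_n^\circ=\sum_i\log c^\circ(Z_i)$. Then, uniformly in $m\in\mathcal M_n$,*

$$\ell_{n,\max}(m)-\ell_n^\circ=-nb_m+\tfrac12p_m+o_P(r_m),\qquad
n\mathrm{KL}(c^\circ,\hat c_m)=r_m+o_P(r_m). \tag{7}$$

*Consequently, if $\hat m$ maximizes $\mathrm{AIC}^\star$, then*

$$\frac{\mathrm{KL}(c^\circ,\hat c_{\hat m})}{\min_{m\in\mathcal M_n}\mathrm{KL}(c^\circ,\hat c_m)}\xrightarrow{\ P\ }1.$$

*If the pseudo likelihood is computed from the $Z_i$, part (d) of Condition 2 can be omitted.*

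*Proof.* The expansions (7) are proved in Appendix A.4. They give

$$\tfrac12\mathrm{AIC}^\star(m)=\ell_n^\circ-\{1+o_P(1)\}\,n\mathrm{KL}(c^\circ,\hat c_m)$$

uniformly in $m$. Since $\ell_n^\circ$ is common to all models, the conclusion follows. □

By (7), a penalty $ap_m$ on the log-likelihood scale leads to the target $nb_m+(a-\frac12)p_m$. This agrees with the loss when $a=1$. The second expansion also shows that, to first order, not knowing the margins adds nothing to the classical risk.

## 5. An example with tail dependence

Let $c_0$ be any density in the second group of Proposition 1, and fix $0\le\lambda<1$. For multi-indices $k\in\mathbb N_0^d$ with at least two nonzero entries, put $\varphi_k(u)=\prod_j\cos(\pi k_ju_j)$. Let

$$c^\circ=\lambda c_0+(1-\lambda)(1+s^\circ),\qquad s^\circ=\sum_k\theta_k^\circ\varphi_k.$$

Assume that $\sum|\theta_k^\circ|\le\frac12$ and $\sum|k|^2|\theta_k^\circ|<\infty$. Assume also that $\max_{|k|_\infty>m}|\theta_k^\circ|\ge m^{-a}$ for some $a$ and all large $m$.

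Model $m$ replaces $s^\circ$ by $s=\sum_{|k|_\infty\le m}\theta_k\varphi_k$, subject to $\sup|s|\le\frac34$. It consists of copula densities and has $p_m\asymp m^d$ parameters. We include all models with $p_m\le n^{1/4}$. When $c_0$ is a bivariate Clayton density and $\lambda>0$, all these models have the corner singularity behind the infinite correction in Example 1 of Grønneberg & Hjort (2014).

Condition 1 follows from Proposition 1. The ratios $c_m/c^\circ$ lie in $[\frac16,\frac72]$, and part (a) of Condition 2 is immediate. Every cosine coefficient of $s-s^\circ$ is at most $2^d\int|s-s^\circ|\,\mathrm du$ in absolute value. Pinsker's inequality therefore gives $b_m\gtrsim m^{-2a}$. Hence $\min_mr_m$ grows at least as a power of $n$, which gives (b). Bernstein's inequality for trigonometric polynomials gives $\Lambda_m\lesssim m\lesssim\sqrt{r_m}$, and hence (d).

For (c), let $\mathcal A_m$ consist of the functions $f_s=(1-\lambda)(s-s^\circ)/c^\circ$, without the constraint on $s$. The elements of $\mathcal G_m$ are the functions $g=\log(1+f_s)$ with $s$ constrained, and they satisfy $|f_s|\lesssim|g|$. The coefficient bound and $(1-\lambda)\int|s-s^\circ|\,\mathrm du\le\|f_s\|$ give

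$$\sup|f_s|\le2\sup|s-s^\circ|\lesssim m^{-2}+p_m\|f_s\|.$$

If $nb_m\le p_m\log^3n$, then $m$ is at least a positive power of $n$. For the functions considered in (c), the right-hand side is then $O(n^{-\delta})$ for some $\delta>0$. The constraint on $s$ is thus satisfied, and $|g-f_s|\le f_s^2$. Part (c) holds with $\varepsilon_n=n^{-\delta/2}$, and so formula (1) is efficient for this list.

## 6. Conclusion

### 6.1. Concluding remarks

The divergence found by Grønneberg & Hjort (2014) concerns accuracy $o(1)$ on the log-likelihood scale. Efficient selection needs only accuracy $o(r_m)$, up to a term shared by all models. Theorem 5 shows that (1) has this accuracy. It does not assert that (1) is unbiased.

Theorem 5 does not cover a list containing the truth in a model of fixed dimension, where AIC is generally inefficient even with known margins. Its local linearity condition also restricts nearly correct models to $o(\sqrt n)$ parameters. Theorems 1–3 are finite-sample results, explicit in $d$ and $K$, whereas Theorems 4 and 5 keep $d$ fixed. We do not know the optimal powers of $\log n$.

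### 6.2. Recommendations for practitioners

When choosing the complexity of a smooth, flexible copula model in fixed dimension, the results support using (1) without correction, also under tail dependence. For irregular candidates, or those with no natural parameter count, Theorem 3 supports validation on a held-out sample. That sample should be ranked separately from the training sample.

## Appendix A. Technical proofs

### A.1. Proof of Proposition 1

For a Gaussian copula with correlation matrix $\Sigma$ and the normal $H$, the Hessian of $\zeta$ is the constant matrix $I-\Sigma^{-1}$.

Now let $H$ be logistic and $u_j=H(x_j)$. Call a positive $C^2$ function of $x$ *tame* if its first and second derivatives are bounded by a multiple of the function. Equivalently, its logarithm has bounded first and second derivatives. Sums, products and real powers of tame functions are tame. So are $u_j$, $1-u_j$ and $s_j=-\log u_j$, since $|s_j'|$ and $|s_j''|$ are at most $\min(1,s_j)$.

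It suffices to show that the densities in the second group are tame. This is clear for positive $C^2$ densities on the closed cube, and tameness is preserved by reflections and finite mixtures.

The Clayton density is a constant times $\prod_ju_j^{-1-\theta}\,S^{-d-1/\theta}$, where $S=\sum_ju_j^{-\theta}-d+1$. Since $S\ge d^{-1}\sum_ju_j^{-\theta}$, the function $S$ is tame.

The Gumbel density is

$$e^{-N}\sum_{k=1}^d\beta_kN^{k-d\theta}\prod_j\frac{s_j^{\theta-1}}{u_j},\qquad N=\Big(\sum_js_j^\theta\Big)^{1/\theta},$$

where repeated differentiation of the generator shows that $\beta_k\ge0$. Only the factor $e^{-N}$ needs attention. We have $|\partial N/\partial s_j|\le1$ and $|\partial^2N/\partial s_j\partial s_k|\le2(\theta-1)/s_j$. Hence $N$ has bounded first and second derivatives in $x$.

For the Student copula, let $y_j$ be the $t_\nu$ quantile of $u_j$, and let $f$ be the $t_\nu$ density. Then

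$$y_j'=\frac{u_j(1-u_j)}{f(y_j)},\qquad y_j''=(1-2u_j)y_j'-(y_j')^2\frac{f'(y_j)}{f(y_j)}.$$

Both are $O(1+|y_j|)$. Thus $1+y^t\Sigma^{-1}y/\nu$ and $1+y_j^2/\nu$ are tame, and the density is a constant times a product of their powers.

Finally, let $c$ be a tame bivariate copula density and put $q(x,y)=c(H(x),H(y))H'(x)$. The conditional distribution function and its complement are $\int_0^\infty q(x\mp t,y)\,\mathrm dt$, and both are tame. The logit of the conditional distribution function therefore has bounded first and second derivatives. The log-density of a simplified vine is a finite sum of compositions of such maps with logarithms of tame densities. The chain rule completes the proof. □

### A.2. Proofs of Lemmas 1 and 2

For both choices of $H$ we have $H'\ge H(1-H)$. In the normal case this follows from $H(x)\{1-H(x)\}\le\frac14e^{-x^2/2}$, obtained by comparing the bivariate normal mass of a square with that of its inscribed disc. Hence

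$$|H^{-1}(u)-H^{-1}(v)|\le|\operatorname{logit}u-\operatorname{logit}v|. \tag{8}$$

*Proof of Lemma 1.* Write

$$D_n=\Big\{\log L(R)-\sum_i\log c^\circ(U_i)\Big\}+\sum_i\{\log c^\circ(U_i)-\log c^\circ(Z_i)\}.$$

The exponential of the first term has mean $(n!)^{-d}\sum_rL(r)=1$, so the positive part of that term has mean at most one.

Put $Y_{i,j}=H^{-1}(U_{i,j})$ and $\Delta_{i,j}=H^{-1}(Z_{i,j})-Y_{i,j}$. By Condition 1, the second term is at most

$$-\sum_{i,j}\partial_j\zeta(Y_i)\Delta_{i,j}+\frac K2\sum_{i,j}\Delta_{i,j}^2.$$

The integral of $c^\circ$ over all coordinates except the $j$th equals one for almost every $u_j$. By Fatou's lemma it is at most one for every $u_j$. Exponentiating $\zeta(x+te_j)\ge\zeta(x)+t\partial_j\zeta(x)-Kt^2/2$ and integrating over those coordinates gives

$$\mathbb E\{e^{t\partial_j\zeta(Y_i)}\mid Y_{i,j}\}\le e^{Kt^2/2}\qquad\text{for all real }t.$$

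So $\partial_j\zeta(Y_i)$ has conditional mean zero and conditional variance at most $K$. Given the $j$th columns of $U$ and $\xi$, these variables are independent over $i$, and the $\Delta_{i,j}$ are fixed. With $\sigma_n=\mathbb E\sum_i\Delta_{i,1}^2$, it follows that

$$\mathbb ED_n^+\le1+d\sqrt{K\sigma_n}+dK\sigma_n/2.$$

It remains to show that $\sigma_n$ is at most a universal multiple of $\log n$. The $s$th uniform order statistic satisfies $-\log U_{(s)}=\sum_{l=s}^nE_l/l$ in law, with independent standard exponential variables $E_l$. Its variance is at most $2/s$, and its mean is within $1/s$ of $\log(n/s)$. Also, by convexity,

$$0\le-\log(1-\xi/s)\le-s^{-1}\log(1-\xi). \tag{9}$$

Hence $\mathbb E[\log U_{(s)}-\log\{(s-\xi)/n\}]^2\lesssim1/s$. The same argument applies to $1-U_{(s)}$. Sum over $s$ and use (8). □

*Proof of Lemma 2.* The conditional density $q$ of $Y_{1,j}$ given all other coordinates is proportional to $e^{\zeta(x)}H'(x_j)$. Thus $(\log q)''\ge-(K+1)$, and

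$$1\ge q(x)\int e^{t(\log q)'(x)-(K+1)t^2/2}\,\mathrm dt\ge q(x)\sqrt{2\pi/(K+1)}.$$

Take $a_1=a_n=1$. For the other $s$, take $\sqrt{(K+1)/(2\pi)}$ times the length of $H^{-1}(I_s)$. By (8), these lengths sum to at most $2\log n$. Conditioning on fewer coordinates averages the conditional probabilities and preserves the bounds. □

### A.3. Proof of Theorem 4

We drop the index $m$ where possible. All estimates are uniform in it. Put

$$T_i=\sum_{l\le i}\psi(Z_l),\qquad\hat\tau=\frac1n\sum_{i=1}^n|\psi(Z_i)|^2,\qquad N=\Big\lfloor\frac n{2d}\Big\rfloor,\qquad p_*=\min_mp_m.$$

Let $\mathcal S$ be the σ-field generated by the unordered set of rows of $Z$. Given $\mathcal S$, their order is uniformly random.

*Step 1: preliminary bounds.* Apply Corollary 1, with $t=p_*/2$ and $x=3p$, to $|\psi|^2$ and to the functions $\langle e,\psi\rangle$. Here $e$ runs through a $\frac12$-net of the unit sphere with at most $5^p$ points. Since $\gamma_n=o(p_*)$, a union bound gives an event $\Omega_n\in\mathcal S$, of probability tending to one, on which

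$$|T_n|^2\lesssim np,\qquad\Big|\hat\tau-\int|\psi|^2\,\mathrm dC^\circ\Big|\lesssim\sqrt p$$

for all models.

By Hoeffding (1963, Theorem 4), a convex function of a real sample sum has no larger mean without replacement than with replacement. Apply this to the fourth power of $\langle\eta,T_i\rangle$, and average over a standard normal vector $\eta$. Expanding the fourth moment under sampling with replacement then gives, on $\Omega_n$,

$$\mathbb E(|T_i|^4\mid\mathcal S)\lesssim|T_n|^4+(n\hat\tau)^2+n\hat\tau\sup|\psi|^2\lesssim(np)^2. \tag{10}$$

By exchangeability, $V=\sum_{i\le N}\langle T_{i-1},\psi(Z_i)\rangle$ satisfies

$$\mathbb E(V\mid\mathcal S)=\frac{N(N-1)}{2(n-1)}\Big(\frac{|T_n|^2}n-\hat\tau\Big).$$

It therefore suffices to prove that $\mathbb E(V\mid\mathcal S)=o_P(np)$, uniformly in $m$.

*Step 2: a sequential law.* Let $G_i=\prod_jA_{i,j}$ and $k=n-i+1$. For $i\le N$, both $C^\circ(G_i)$ and $(k/n)^d$ are at least $\frac12$.

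For a point $u$, let $o_j(u)$ be the row whose $j$th entry shares a cell with $u_j$. Put $O(u)=\{o_1(u),\dots,o_d(u)\}$. Then $u\in G_i$ exactly when all rows in $O(u)$ are among the last $k$. Given $\mathcal S$, a specified set of $l$ rows is among the last $k$ with probability

$$\beta(l)=\frac{k(k-1)\cdots(k-l+1)}{n(n-1)\cdots(n-l+1)}\le(k/n)^l.$$

Under $C^\circ$, each $o_j$ is uniform on the rows. Lemma 2 gives $C^\circ(o_j=o_{j'})\le\kappa/n$ for $j\ne j'$. Hence

$$C^\circ(|O|<d)\le\binom d2\frac\kappa n,\qquad
\mathbb E\{C^\circ(G_i)\mid\mathcal S\}\le\Big(\frac kn\Big)^d+\binom d2\frac\kappa n. \tag{11}$$

Let $Q_n'$ draw row $i$ from $C^\circ(\cdot\mid G_i)$ for $i\le N$, and draw the remaining rows as $Q_n^{c^\circ}$ does. Its density is (4), with $\sum_j\omega_{i,j}^{c^\circ}$ replaced by $\log\{(n/k)^dC^\circ(G_i)\}$ for $i\le N$. By (11) and Jensen's inequality, these replacements have total mean at most $d\kappa$ under $P_n$. Lemma 3 and (5) bound the other terms, so

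$$\mathrm{KL}(P_n,Q_n')\le\gamma_n. \tag{12}$$

*Step 3: the drift.* For $i\le N$, put $\mu_i=\int_{G_i}\psi\,\mathrm dC^\circ/C^\circ(G_i)$. Then

$$\mathbb E(|\mu_i|^2\mid\mathcal S)\le4\iint\langle\psi(u),\psi(v)\rangle\,\beta(|O(u)\cup O(v)|)\,\mathrm dC^\circ(u)\,\mathrm dC^\circ(v). \tag{13}$$

Let $l=|O(u)|$ and $l'=|O(v)|$. Let $J$ be the number of pairs $(j,j')$ with $o_j(u)=o_{j'}(v)$. Define $e(u,v)$ by

$$\beta(|O(u)\cup O(v)|)=\beta(l+d)+\beta(d+l')-\beta(2d)+\{\beta(2d-1)-\beta(2d)\}J+e(u,v).$$

The first three terms contribute zero to (13), since $\psi$ has mean zero. The coefficient of $J$ lies in $[0,1]$, and

$$\iint\langle\psi(u),\psi(v)\rangle J\,\mathrm dC^\circ\mathrm dC^\circ
=\sum_{\text{rows }z}\Big|\sum_j\int_{o_j=z}\psi\,\mathrm dC^\circ\Big|^2\le\frac{d\alpha_m}n.$$

The remainder $e$ is bounded by a constant depending on $d$. It vanishes outside the following three cases.

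1. Both $l<d$ and $l'<d$. By (11), this has probability $O(\kappa^2/n^2)$.
2. One of $l,l'$ is less than $d$, and $J\ge1$. Given either point, $J\ge1$ has probability at most $d^2/n$. This case therefore has probability $O(\kappa/n^2)$.
3. We have $l=l'=d$ and $J\ge2$. Then two different coordinates of $v$ fall in cells determined by $u$. For each choice of indices, Lemma 2 bounds the conditional probability of this by $a_s/n$, where $s$ indexes the second cell. As $u$ varies, $s$ is uniform on $\{1,\dots,n\}$. This case has probability $O(\kappa/n^2)$.

The covariance assumption gives $\iint\langle\psi(u),\psi(v)\rangle^2\,\mathrm dC^\circ\mathrm dC^\circ\le p$. By the Cauchy–Schwarz inequality and $1\le\kappa\lesssim\log n$,

$$\mathbb E(|\mu_i|^2\mid\mathcal S)\lesssim\frac{\alpha_m+\kappa\sqrt p}n=o(p/n). \tag{14}$$

*Step 4: the martingale.* Fix $y\ge1$, and let $T_i'=T_i\,1\{|T_i|\le y\sqrt{np}\}$. Write $V=V_1+V_2+V_3$, where

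$$V_1=\sum_{i\le N}\langle T_{i-1}',\psi(Z_i)-\mu_i\rangle,\qquad
V_2=\sum_{i\le N}\langle T_{i-1}',\mu_i\rangle,\qquad
V_3=\sum_{i\le N}\langle T_{i-1}-T_{i-1}',\psi(Z_i)\rangle.$$

Under $Q_n'$, the terms of $V_1$ are martingale differences. They are bounded by $2yn$ and have conditional variances at most $2y^2np$. For $0<\eta\le1/(2y)$, it follows that

$$\mathbb E_{Q_n'}\exp\{\pm\eta p_*V_1/(np)\}\le\exp(2y^2\eta^2p_*).$$

By (2) and (12),

$$\mathbb E\max_m\frac{|V_1|}{np}\le\frac{\gamma_n+\log(2n^A)}{\eta p_*}+2y^2\eta.$$

Letting $n\to\infty$ and then $\eta\to0$ shows that the left-hand side tends to zero. By (14), $\mathbb E(|V_2|\mid\mathcal S)=o(np)$.

Given $\mathcal S$ and the first $i-1$ rows, $\psi(Z_i)$ has mean $(T_n-T_{i-1})/(n-i+1)$. On $\Omega_n$, (10) therefore gives

$$|\mathbb E(V_3\mid\mathcal S)|\le\frac2n\sum_{i\le N}\mathbb E\Big[|T_{i-1}|(|T_n|+|T_{i-1}|)1\{|T_{i-1}|>y\sqrt{np}\}\Bigm|\mathcal S\Big]\lesssim\frac{np}{y^2}.$$

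The implied constant does not depend on $y$. Since $y$ is arbitrary, the proof is complete. □

### A.4. Proof of the expansions in Theorem 5

All estimates are uniform in $m$, and random bounds hold with probability tending to one. For $g\in\mathcal G_m$, write

$$\mathcal K(g)=-\int g\,\mathrm dC^\circ=\int(e^g-1-g)\,\mathrm dC^\circ,\qquad
\ell(g)=\sum_ig(Z_i)=\mathbb S(g)-n\mathcal K(g).$$

*Step 1: truncation and rounding.* Let $E=[n^{-5},1-n^{-5}]^d$. On $E$ we have $w\lesssim\log n$, and all $Z_i$ lie in $E$ with probability tending to one. Every copula gives mass at most $2dn^{-5}$ to $E^c$. Since $w$ has an exponential moment, $\int_{E^c}w^2\,\mathrm dC^\circ=O(n^{-2})$.

By (9), $\mathbb E\sum_{i,j}|\operatorname{logit}Z_{i,j}-\operatorname{logit}\hat U_{i,j}|\le2dh_n$. Under (d), the ordinary and jittered pseudo log-likelihoods therefore differ by $O_P(\Lambda_m\log^2n)=o_P(r_m)$, uniformly in $\theta$. It suffices to prove (7) for any $\hat g_m$ that maximizes $\ell$ over $\mathcal G_m$ to within $o_P(r_m)$.

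Suppose $x_m\ge\log^3n$, and let $\mathcal F_m$ be finite classes with $\log|\mathcal F_m|\lesssim x_m$ whose members satisfy $|f|\le\eta w$. Corollary 1, applied to $f1_E$ with $t=\log^3n$, and a union bound give

$$|\mathbb S(f)|\lesssim\|f\|\sqrt{nx_m}+\eta x_m\log n\qquad\text{for all }m\text{ and }f\in\mathcal F_m. \tag{15}$$

By (a), every subset of $\mathcal G_m$ has a net of log-size $O(p_m\log n)$ that approximates its elements pointwise within $w/n^2$. Passing to such a net changes $\mathbb S$ and $n\mathcal K$ by $o(1)$.

*Step 2: a global bound.* The inequality $x^2\lesssim(1+|x|)(e^x-1-x)$ gives

$$\|g\|^2\lesssim\mathcal K(g)\log n+n^{-2}. \tag{16}$$

Use (15) with $x_m=p_m\log n+\log^3n$, and put $y_m=x_m\log n$. Then

$$|\mathbb S(g)|\lesssim\sqrt{y_m\,n\mathcal K(g)}+y_m\qquad\text{for all }g\in\mathcal G_m. \tag{17}$$

Suppose $nb_m>p_m\log^3n$. By (b), both $p_m$ and $y_m$ are then $o(nb_m)$. Hence $\ell(g)=-\{1+o(1)\}n\mathcal K(g)$ throughout the model, and (7) follows.

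From now on, assume $nb_m\le p_m\log^3n$ and drop the index $m$. Then $r\le2p\log^3n$. By (b), $p/\log^2n\to\infty$, and so $x\lesssim p\log n$. By (16) and (17), both $\hat g$ and the minimizer of $\mathcal K$ satisfy $n\|g\|^2\lesssim p\log^4n$. They therefore belong to

$$\mathcal N=\{g\in\mathcal G:n\|g\|^2\le p\log^5n\}.$$

*Step 3: the local expansion.* Write $\mathcal A=\{a_0+\langle t,\phi\rangle:t\in\mathbb R^p\}$, where the components of $\phi$ are orthonormal and orthogonal to $a_0$. By (c), $n\|a_0\|^2\lesssim p\log^4n$. Thus (c) applies to $a_0+\langle t,\phi\rangle$ whenever $n|t|^2\le2p$, and the approximating elements of $\mathcal G$ lie in $\mathcal N$. In particular,

$$|a_0|\le\varepsilon_nw,\qquad|\phi|\le2\varepsilon_nw\sqrt{n/p}. \tag{18}$$

For $g\in\mathcal N$, take its approximant in a net of $\mathcal N$, project that onto $\mathcal A$, and call the result $a_0+\langle t(g),\phi\rangle$. At net points, the projection error has norm at most $\varepsilon_n\sqrt{p/n}$ and is bounded by $2\varepsilon_nw$. By (15), its centred sum is $O(\varepsilon_np\log^2n)=o(p)$.

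On $E$, the elements of $\mathcal N$ tend to zero uniformly. The contributions of $E^c$ to $\mathcal K(g)$ and $\|g\|^2$ are $O(n^{-2})$. Hence

$$n\mathcal K(g)=\{\tfrac12+o(1)\}\,n\{\|a_0\|^2+|t(g)|^2\}+o(p).$$

Since $a_0$ is approximated by an element of $\mathcal N$, this implies $nb=\frac12n\|a_0\|^2+o(r)$. Next apply (15) to the single function $a_0$, with $x_m=\log^3n$. By (b), $\mathbb S(a_0)=o(r)$.

With $\hat t=\mathbb S(\phi)/n$ and $t=t(g)$, we have shown that, uniformly on $\mathcal N$,

$$\begin{aligned}
n\mathcal K(g)&=nb+\tfrac12n|t|^2+o(r+n|t|^2),\\
\ell(g)&=-nb+\tfrac12n|\hat t|^2-\tfrac12n|t-\hat t|^2+o(r+n|t|^2).
\end{aligned} \tag{19}$$

*Step 4: the size of $\hat t$.* Put $\psi=\phi1_E-\int_E\phi\,\mathrm dC^\circ$. It has mean zero and covariance at most the identity. By (18), for large $n$,

$$\sup|\psi|^2\le n/p,\qquad\int_{E^c}|\phi|^2\,\mathrm dC^\circ=o(1),\qquad|\mathbb S(\psi)-\mathbb S(\phi)|=o(1).$$

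Bessel's inequality gives $|\int_E\phi\,\mathrm dC^\circ|\le1$, and hence $\int|\psi|^2\,\mathrm dC^\circ=p+O(1)$.

It remains to check the condition on $\alpha_m$ in Theorem 4. Take $t$ with $n|t|^2=p$. Let $g_0$ and $g_t$ in $\mathcal N$ approximate $a_0$ and $a_0+\langle t,\phi\rangle$ as in (c). Both correspond to copula densities, so

$$\mathbb E\{e^{g_t(U_1)}-e^{g_0(U_1)}\mid U_{1,j}\}=0.$$

Moreover,

$$|e^{g_t}-e^{g_0}-(g_t-g_0)|\le(e^{\varepsilon_nw}-1)|g_t-g_0|.$$

The right-hand side has norm $o(|t|)$ on $E$. On $E^c$ it has norm $O(n^{-5/4})$, by Hölder's inequality. Therefore $\mathbb E\{\langle t,\phi(U_1)\rangle\mid U_{1,j}\}$ has norm $o(|t|)$, uniformly in the direction of $t$. Summing over an orthonormal basis gives $\alpha_m=o(p)$. Theorem 4 now yields

$$n|\hat t|^2=p+o_P(p).$$

By (c), some $g\in\mathcal N$ satisfies $n|t(g)-\hat t|^2=o(p)$. The second line of (19) then gives

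$$\ell(\hat g)=-nb+\tfrac12p+o_P(r),\qquad n|t(\hat g)-\hat t|^2=o_P(r).$$

The first line gives $n\mathcal K(\hat g)=r+o_P(r)$. These are the two expansions in (7). □
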